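\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\T}{\mathrm{T}}

\begin{document}
\title{\textbf{Optimally robust analyses of mean-imputed outcomes in
longitudinal clinical trials with symmetric errors}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A longitudinal trial with dropout and outliers can be analyzed by assuming
symmetric regression errors at each visit, imputing conditional means, and
applying a robust estimator to the last outcome. That outcome need not be
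symmetric, so the last step can be inconsistent on clean data. We determine
how much symmetry it retains, and how robust a consistent analysis of it can
be. With $t$ visits, its possible distributions are exactly the integrable
$2^t$-completely mixable ones. We then find the smallest maximum bias of a
consistent analysis, at every contamination level, for normal, Student and
other symmetric reference distributions. This extends Huber's minimax bias
theorem for the median, which is the case of one visit. The best breakdown
point is $2^{-t}$. At the normal distribution this remains true when the
errors are independent and dropout follows a logistic model. A single
estimator, built from asymmetrically trimmed means and free of tuning
constants, attains all of these bounds. Under a nondegeneracy condition, it is
asymptotically equivalent to the sample mean on clean data with finite
variance. We also obtain the exact size of the treatment effect that outliers
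can hide from every valid test.

\medskip
\noindent\textbf{keywords:} Breakdown point; complete mixability; longitudinal
clinical trial; maximum bias; mean imputation.
\end{abstract}

\section{Introduction}

\subsection{Mean imputation and robust analysis}

Longitudinal trials with dropout are usually analyzed in two stages. Missing
outcomes are imputed, and a complete-data method is then applied to the outcome
at the last visit. Under control-based assumptions \citep{carpenter2013}, the
imputations borrow from the control group. Imputing conditional means is
justified when the second stage is linear in the outcomes \citep{wolbers2022},
but a linear analysis has no resistance to outliers. \citet{mehrotra2012}
combine normal-theory multiple imputation with robust regression.
\citet{liu2022} dispense with normality. They fit robust regressions visit by
visit, impute conditional means under their jump-to-reference (J2R) assumption,
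and estimate the average treatment effect (ATE) by minimizing a robust loss of
the imputed outcomes.

The theory of \citet{liu2022} uses symmetry twice. Their condition C1 makes the
regression error at each visit symmetric. Their Section S1.1 assumes in addition
that the \emph{imputed} last outcome has a symmetric error. The first assumption
describes the trial. The second describes a variable that the analyst has
constructed, and it does not follow from the first. We ask what the first
assumption gives by itself. How much symmetry is left at the last visit, and how
robust can the second stage be if it has to be consistent?

\subsection{Maximum bias and complete mixability}

For one visit the answer is classical. \citet{huber1964} shows that the median
minimizes the maximum bias over the $\epsilon$-contamination neighborhood of a
symmetric unimodal distribution $F$, with value
\begin{equation}\label{eq:huber}
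B_1(\epsilon)=F^{-1}\Big\{\frac{1}{2(1-\epsilon)}\Big\},\qquad 0<\epsilon<1/2.
\end{equation}
His least favorable distributions are symmetric, so the bound holds for every
estimator that is consistent under symmetry. \citet{he1993} give lower bounds of
this kind for parametric families. With missing data, \citet{sued2013} bound the
breakdown point of regression-based location estimators for a single outcome.
\citet{ma2024} and \citet{verchand2026} obtain minimax rates when missingness
completely at random is itself contaminated. None of these works treats symmetry
imposed sequentially over visits.

The relevant notion turns out to come from dependence modeling. A distribution
$G$ is \emph{$m$-completely mixable} with center $\mu$ if there are random
variables $V_1,\dots,V_m$, each distributed as $G$, with $V_1+\dots+V_m=m\mu$
\citep{wang2011}. For $m=2$ this is symmetry about $\mu$. \citet{puccetti2019}
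bound the center by asymmetrically trimmed means, and find all centers of the
Cauchy distribution by cutting it into mixable slices. We use their bound, and
adapt their slicing to construct least favorable contaminations.

\subsection{Our contribution: the exact limit of robustness}

We show that, after $t$ visits, what remains of symmetry is precisely
$2^t$-complete mixability. Our main result is the analogue of \eqref{eq:huber}
for every $t$. It gives the smallest maximum bias $B_t(\epsilon)$ of a consistent
analysis, which is finite if and only if $\epsilon<2^{-t}$. Each additional visit
therefore halves the attainable breakdown point. We construct one estimator that
attains $B_t(\epsilon)$ without knowing $\epsilon$ or $F$. To our knowledge,
neither the bias curve nor the breakdown point was previously known for any
$t\ge2$.

Section~\ref{sec:example} gives a motivating example.
Section~\ref{sec:setup} states the model and the criterion, and
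Section~\ref{sec:method} defines the estimator. Section~\ref{sec:theory} contains
the theorems, Section~\ref{sec:numbers} evaluates the bound, and
Section~\ref{sec:conclusion} discusses its scope. All proofs are in the
supplementary material, which follows the references.

\section{A motivating example}\label{sec:example}

Take two visits with $Y_1=e_1$ and $Y_2=Y_1+e_2$ in both groups, where $e_1,e_2$
are independent standard normal variables. The ATE is zero. All controls complete
the trial. A treated participant leaves after the first visit with probability
$p(Y_1)$, where $p$ is strictly increasing, for example logistic. The imputed
outcome $Y_2^*$ is $Y_1$ for a dropout and $Y_2$ otherwise, and it has mean zero.

Let $\psi(y)=\max\{-l,\min(y,l)\}$ be the Huber score with a fixed $l>0$, and put
$d(y)=\psi(y)-\E\psi(y+e_2)$. The function $d$ is odd. It is positive for $y>0$,
because $\psi(y+z)+\psi(y-z)\le2\psi(y)$ for all $z$, strictly when $|z|$ is
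large. With $\phi$ the standard normal density, the treated group therefore has
\[
\E\psi(Y_2^*)=\E\{p(Y_1)d(Y_1)\}=\int_0^\infty\{p(y)-p(-y)\}d(y)\phi(y)\,dy>0.
\]
The Huber estimate of the ATE thus converges to a positive number. This happens
with normal errors, ignorable dropout, a correct imputation model and no outliers.

\section{Basic setup}\label{sec:setup}

We follow the notation of \citet{liu2022} and consider one treatment group at a
time. Let $X$ be the baseline covariates including an intercept, $Y_s$ the outcome
at visit $s=1,\dots,t$, and $H_s=(X^\T,Y_1,\dots,Y_s)^\T$, with $H_0=X$. The
indicators $R_1\ge\dots\ge R_t$ record which outcomes are observed. Throughout,
\[
m=2^t,\qquad k=2^t-1 .
\]

\subsection{Sequential mean imputation model}

Given coefficients $\alpha_0,\dots,\alpha_{t-1}$, define
$e_s=Y_s-H_{s-1}^\T\alpha_{s-1}$ and
\[
Y_s^*=R_sY_s+(1-R_s)H_{s-1}^{*\T}\alpha_{s-1},\qquad
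H_s^*=(X^\T,Y_1^*,\dots,Y_s^*)^\T .
\]

\begin{assumption}[Sequential symmetry]\label{as:sym}
For each $s$, $\E|R_se_s|<\infty$, and the conditional distribution of $e_s$ given
$H_{s-1}$ and $R_s=1$ is symmetric about zero.
\end{assumption}

Under J2R the coefficients are those of the control group, for which
Assumption~\ref{as:sym} is the symmetry condition of \citet{liu2022}. By the
\emph{null hypothesis} we mean that the treated group satisfies it with the same
coefficients. Since $Y_s^*=H_{s-1}^{*\T}\alpha_{s-1}+R_se_s$, there are constants
$\beta$ and $w_1,\dots,w_t$, depending only on the coefficients, such that
\begin{equation}\label{eq:rep}
Y_t^*=X^\T\beta+\sum_{s=1}^tw_sR_se_s .
\end{equation}
In a randomized trial the ATE is therefore zero under the null hypothesis.

To isolate the second stage, we treat the coefficients as known and work within one
covariate stratum, so that $X=1$. Remark~\ref{rem:cov} returns to covariates and
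estimated coefficients.

\subsection{Valid analyses and their maximum bias}

Let $\mathcal M_t$ be the set of distributions with support $\R$ that $Y_t^*$ can
have under Assumption~\ref{as:sym}. An \emph{analysis} is a sequence of estimators
$\hat\theta_n$ computed from $n$ independent copies of $Y_t^*$. It is \emph{valid}
if it converges in probability to the mean of $G$ under every $G\in\mathcal M_t$.
No equivariance is required.

For a reference distribution $F$ symmetric about zero, let
$\mathcal N_\epsilon(F)$ consist of all distributions $(1-\epsilon)F+\epsilon Q$,
with $Q$ arbitrary. The \emph{maximum bias} of an analysis at $F$ is
\[
B(\hat\theta;\epsilon)=\inf\big\{x\ge0:\ \pr_G(|\hat\theta_n|>x)\to0
\text{ for all }G\in\mathcal N_\epsilon(F)\big\},
\]
where $\inf\emptyset=\infty$. Its \emph{breakdown point} at $F$ is the supremum of
the $\epsilon$ for which this is finite.

\begin{assumption}[Reference distribution]\label{as:F}
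$F$ has a positive even density $f$ that is strictly decreasing on $[0,\infty)$.
This density is either log-concave or a Student density with $\nu>1$ degrees of
freedom.
\end{assumption}

The sample mean is valid and has breakdown point zero. The median and the Huber
estimator have breakdown point $1/2$, but we shall see that no such analysis is
valid when $t\ge2$.

\section{Proposed robust method}\label{sec:method}

For a distribution $G$ with quantile function $G^{-1}$ and for $0\le v<1/m$, define
\[
L(v;G)=\frac1{1-mv}\int_{v}^{1-kv}G^{-1}(p)\,dp,\qquad
U(v;G)=\frac1{1-mv}\int_{kv}^{1-v}G^{-1}(p)\,dp .
\]
Each of these trims $k$ times as much from one tail as from the other. When $G$ has
support $\R$, we extend them to $v=1/m$ by continuity. For $G\in\mathcal M_t$, every
interval $[L(v;G),U(v;G)]$ contains the mean, and the intervals shrink to it as
$v\downarrow0$. Outliers spoil the intervals with small $v$. We therefore reduce the
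trimming for as long as the intervals have a common point. This selection rule is
that of \citet{lepski1990}, in the form used by \citet{devroye2016}.

\begin{enumerate}
\setlength{\itemindent}{1.5em}
\item[\textbf{Step 1}.] Sort the $n$ imputed outcomes of a group, and let
$J=\lceil n/m\rceil-1$. For $j=0,\dots,J$, let $L_j$ be their average after deleting
the $j$ smallest and the $kj$ largest. Let $U_j$ be their average after deleting the
$kj$ smallest and the $j$ largest.

\item[\textbf{Step 2}.] Put $I_j=\bigcap_{i=j}^J[L_i,U_i]$, and let $\hat\jmath$ be the
smallest $j$ for which $I_j$ is nonempty. Let $\hat\theta^*$ be the midpoint of
$I_{\hat\jmath}$.

\item[\textbf{Step 3}.] Estimate the ATE by $\hat\tau^*$, the value of $\hat\theta^*$ in
the treated group minus its value in the control group.
\end{enumerate}

The estimator is well defined because $L_J\le U_J$. It is location and scale
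equivariant, and it requires only sorting and cumulative sums. For $t=1$ it is the
sample median. If the sample mean lies in all the intervals, it is the sample mean.

\section{Theoretical properties and optimal robustness}\label{sec:theory}

The first result identifies the symmetry that reaches the last visit.

\begin{theorem}\label{thm:mix}
A distribution is that of $Y_t^*$ in some trial satisfying Assumption~\ref{as:sym} if
and only if it has a finite mean $\mu$ and is $2^t$-completely mixable. In that case
the trial can be chosen with $Y_1=\mu+e_1$ and $Y_s=Y_{s-1}+e_s$ for $s\ge2$.
\end{theorem}

The second describes the proposed estimator on clean or nearly clean data.

\begin{theorem}\label{thm:valid}
\emph{(a)} If the empirical distributions of a sequence of data sets of size
$n\to\infty$ converge weakly to $G\in\mathcal M_t$, then $\hat\theta^*$ converges to the
mean of $G$. In particular, $\hat\theta^*$ is valid, and it stays consistent when $o(n)$
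observations are altered arbitrarily.

\emph{(b)} Let $(W_i,D_i)$ be independent and identically distributed with finite
second moments. Suppose that the distribution $G$ of $W_i$ has support $\R$ and mean
$\mu$, and that
\begin{equation}\label{eq:strict}
L(v;G)<\mu<U(v;G)\qquad(0<v\le1/m).
\end{equation}
If $\hat\theta^*$ is computed from values $\hat W_i$ with $|\hat W_i-W_i|\le\delta_nD_i$,
where $\delta_n=O_\pr(n^{-1/2})$, then
\[
\hat\theta^*=\frac1n\sum_{i=1}^n\hat W_i+o_\pr(n^{-1/2}).
\]
\end{theorem}

The weak form of \eqref{eq:strict} holds throughout $\mathcal M_t$. For $t\ge2$ the
strict form holds, for example, at every continuous symmetric distribution with
support $\R$. Thus $\hat\theta^*$ is fully efficient at the normal distribution.

\begin{remark}[Covariates and estimated coefficients]\label{rem:cov}
With covariates, the proof of Theorem~\ref{thm:mix} shows that $W=Y_t^*-X^\T\beta$ is
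$2^t$-completely mixable with center zero. The method can then be applied to the
estimated values $\hat W_i$ of this residual. If the coefficients are estimated at the
root-$n$ rate, the bound in part (b) holds with $D_i$ the norm of the observed history.
Under the conditions of part (b), $\hat\tau^*$ has the same limiting distribution as the
difference between the two mean residuals.
\end{remark}

We now state the main result. Let $t\ge2$. For each $c>0$, Lemma~\ref{lem:K} shows that
there is a unique $K=K(c)>0$ with
\begin{equation}\label{eq:K}
\int_{c-K}^{c+kK}(x-c)f(x)\,dx=0 .
\end{equation}
Define
\begin{equation}\label{eq:kappa}
\kappa(c)=\frac1kF(c-K)-F(-c-kK).
\end{equation}

\begin{theorem}\label{thm:main}
Let $t\ge2$ and let Assumption~\ref{as:F} hold. Then $\kappa$ is an increasing bijection
from $(0,\infty)$ onto $(0,1/k)$. Put
\[
B_t(\epsilon)=
\begin{cases}
\kappa^{-1}\{\epsilon/(1-\epsilon)\},&0<\epsilon<2^{-t},\\
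\infty,&2^{-t}\le\epsilon<1.
\end{cases}
\]
Every valid analysis satisfies $B(\hat\theta;\epsilon)\ge B_t(\epsilon)$, and
$B(\hat\theta^*;\epsilon)=B_t(\epsilon)$ for every $\epsilon$. In particular, the largest
breakdown point of a valid analysis is $2^{-t}$.
\end{theorem}

The least favorable distribution is explicit. With $c=B_t(\epsilon)$, it has density
\begin{equation}\label{eq:lf}
\frac{1}{1+\kappa(c)}\times
\begin{cases}
f(x),&x\le c+kK,\\
k^{-2}f\{c-(x-c)/k\},&x>c+kK .
\end{cases}
\end{equation}
Its right tail is a mirror image of its left tail, stretched by the factor $k$. Setting
$k=1$ and $K=0$ in \eqref{eq:kappa} and \eqref{eq:lf} recovers \eqref{eq:huber} and
Huber's least favorable distribution.

For the ATE, Theorem~\ref{thm:main} gives an exact threshold for the breakdown of power,
a notion studied by \citet{he1990}.

\begin{corollary}\label{cor:test}
Under the conditions of Theorem~\ref{thm:main}, let $\tau>0$. Suppose that the imputed
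outcomes have a distribution in $\mathcal N_\epsilon(F)$ in the control group and in
$\mathcal N_\epsilon\{F(\cdot-\tau)\}$ in the treated group, and let both sample sizes
tend to infinity.

\emph{(a)} If $\tau\le2B_t(\epsilon)$, one such pair of distributions also arises under
the null hypothesis without outliers. At that pair, no test based on the imputed last
outcomes has asymptotic power above its asymptotic level.

\emph{(b)} If $\tau>2B_t(\epsilon)$, fix $0<\eta<\tau-2B_t(\epsilon)$. The test that
rejects when $|\hat\tau^*|>\eta$ has power tending to one at every such pair. Its type-1
error tends to zero at every null pair of distributions with support $\R$.
\end{corollary}

Assumption~\ref{as:sym} allows the distribution of an error to depend on the history, and
Theorem~\ref{thm:main} uses this freedom. If the errors are independent, the complete last
outcome is symmetric, and one might hope for a higher breakdown point. Dropout and mean
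imputation remove this advantage.

\begin{theorem}\label{thm:indep}
Let $\epsilon>2^{-t}$ and $c\in\R$. There is a trial satisfying Assumption~\ref{as:sym} in
which the errors are independent two-component normal mixtures, dropout is at random with
logistic hazards linear in the history, $\E Y_t^*=c$, and the distribution of $Y_t^*$ lies
in $\mathcal N_\epsilon(\Phi)$, where $\Phi$ is the standard normal distribution. Hence the
largest breakdown point at $\Phi$ is still $2^{-t}$ when consistency is required only in
trials with such errors and such dropout.
\end{theorem}

For $t\ge2$, it follows that the asymptotic bias of the median, or of the Huber estimator
with a fixed tuning constant, is unbounded over these outlier-free trials. These estimators
stay bounded on $\mathcal N_\epsilon(\Phi)$ for $2^{-t}<\epsilon<1/2$, whereas $c$ is
arbitrary.

\begin{remark}[Consistency under all J2R alternatives]
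Validity does not require consistency in the treated group under every J2R alternative.
That stronger demand leaves no robustness when $t\ge2$. Let the control outcomes be a random
walk from zero with $N(0,1/t)$ increments, and let treatment add $\Delta$ to $Y_1$ only. Let
a fraction $\epsilon$ of the treated leave completely at random after the first visit. Their
group has imputed outcomes distributed as $(1-\epsilon)N(0,1)+\epsilon N(\Delta,1/t)$, and
the J2R effect is $\epsilon\Delta$. Since $\Delta$ is arbitrary, an analysis consistent in all
these trials has infinite maximum bias at $\Phi$ for every $\epsilon>0$.
\end{remark}

\section{Numerical values}\label{sec:numbers}

Table~\ref{tab:bias} evaluates the bound for $F=\Phi$. For the entries with $t\ge2$, the last
term of \eqref{eq:kappa} is negligible. They can be reproduced from
$B_t(\epsilon)\approx\phi(a)/\{1-\Phi(a)\}$, where $\Phi(a)=k\epsilon/(1-\epsilon)$.

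\begin{table}[ht]
\centering
\caption{Smallest maximum bias $B_t(\epsilon)$ at the normal distribution, in standard
deviations.}\label{tab:bias}
\medskip
\begin{tabular}{cccccc}
\toprule
$\epsilon$&$t=1$&$t=2$&$t=3$&$t=4$&$t=5$\\
\midrule
0.01&0.01&0.07&0.15&0.28&0.52\\
0.02&0.03&0.13&0.26&0.51&1.03\\
0.05&0.07&0.29&0.60&1.37&$\infty$\\
\bottomrule
\end{tabular}
\end{table}

The simulations of \citet{liu2022} have five visits and $2\%$ outliers per group. At those
values, the worst contamination hides an effect of two standard deviations from every valid
test based on the last outcomes.

As $\epsilon\downarrow0$ with $t\ge2$ fixed, $c\to0$ and $K\to\infty$. Write $a=c-K$ and
$b=c+kK$. Equation \eqref{eq:K} then gives $c\sim\int_{-a}^bxf(x)\,dx$. For the normal
distribution, $c\sim\phi(a)$ and $\epsilon\sim\Phi(a)/k$, so
\[
B_t(\epsilon)\sim(2^t-1)\,\epsilon\sqrt{2\log(1/\epsilon)} .
\]
For the Student distribution, $c\asymp K^{1-\nu}$ and $\epsilon\asymp K^{-\nu}$, so
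$B_t(\epsilon)\asymp\epsilon^{1-1/\nu}$. In both cases, the bias of order $\epsilon$ that is
attainable with one visit is lost at the second.

\section{Conclusion}\label{sec:conclusion}

Symmetric errors at $t$ visits make the imputed last outcome $2^t$-completely mixable and imply
nothing more about its distribution. This is enough for a consistent analysis that resists
outliers, and Theorem~\ref{thm:main} gives the exact extent of that resistance. These are
worst-case results. They do not contradict the theorems of \citet{liu2022}, which assume that the
imputed outcome is symmetric, nor do they imply a large bias in any particular trial.

The limit comes from reducing each record to its last outcome. For example, in the random walk
model of Theorem~\ref{thm:mix} one can add up the medians of the observed increments at the separate
visits. That sum stays bounded as long as outliers are a minority among those observed at each
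visit.

Two questions remain open. For independent errors we have found the breakdown point, but not the
whole bias curve. Our optimality statements also treat the imputation coefficients as known, and so
exclude the additional bias from estimating them on contaminated data.

\begin{thebibliography}{99}
\bibitem[Carpenter et~al.(2013)]{carpenter2013}
Carpenter, J. R., J. H. Roger, and M. G. Kenward (2013). Analysis of longitudinal trials with
protocol deviation: a framework for relevant, accessible assumptions, and inference via multiple
imputation. \emph{J. Biopharm. Statist.} 23, 1352--1371.

\bibitem[Devroye et~al.(2016)]{devroye2016}
Devroye, L., M. Lerasle, G. Lugosi, and R. I. Oliveira (2016). Sub-Gaussian mean estimators.
\emph{Ann. Statist.} 44, 2695--2725.

\bibitem[He and Simpson(1993)]{he1993}
He, X. and D. G. Simpson (1993). Lower bounds for contamination bias: globally minimax versus
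locally linear estimation. \emph{Ann. Statist.} 21, 314--337.

\bibitem[He et~al.(1990)]{he1990}
He, X., D. G. Simpson, and S. L. Portnoy (1990). Breakdown robustness of tests.
\emph{J. Amer. Statist. Assoc.} 85, 446--452.

\bibitem[Huber(1964)]{huber1964}
Huber, P. J. (1964). Robust estimation of a location parameter. \emph{Ann. Math. Statist.} 35,
73--101.

\bibitem[Lepski(1990)]{lepski1990}
Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise.
\emph{Theory Probab. Appl.} 35, 454--466.

\bibitem[Liu et~al.(2022)]{liu2022}
Liu, S., Y. Zhang, G. T. Golm, G. Liu, and S. Yang (2022). Robust analyses for longitudinal
clinical trials with missing and non-normal continuous outcomes. arXiv:2203.10561.

\bibitem[Ma et~al.(2024)]{ma2024}
Ma, T., K. A. Verchand, T. B. Berrett, T. Wang, and R. J. Samworth (2024). Estimation beyond
missing (completely) at random. arXiv:2410.10704.

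\bibitem[Mehrotra et~al.(2012)]{mehrotra2012}
Mehrotra, D. V., X. Li, J. Liu, and K. Lu (2012). Analysis of longitudinal clinical trials with
missing data using multiple imputation in conjunction with robust regression.
\emph{Biometrics} 68, 1250--1259.

\bibitem[Puccetti et~al.(2019)]{puccetti2019}
Puccetti, G., P. Rigo, B. Wang, and R. Wang (2019). Centers of probability measures without the
mean. \emph{J. Theoret. Probab.} 32, 1482--1501. Results are numbered as in arXiv:1704.02660.

\bibitem[Sued and Yohai(2013)]{sued2013}
Sued, M. and V. J. Yohai (2013). Robust location estimation with missing data.
\emph{Canad. J. Statist.} 41, 111--132.

\bibitem[van~der Vaart and Wellner(1996)]{vdv1996}
van der Vaart, A. W. and J. A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}.
Springer.

\bibitem[Verchand et~al.(2026)]{verchand2026}
Verchand, K. A., A. Pensia, S. Haque, and R. Kuditipudi (2026). High-dimensional estimation with
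missing data: statistical and computational limits. arXiv:2603.16712.

\bibitem[Wang and Wang(2011)]{wang2011}
Wang, B. and R. Wang (2011). The complete mixability and convex minimization problems with monotone
marginal densities. \emph{J. Multivariate Anal.} 102, 1344--1360.

\bibitem[Wolbers et~al.(2022)]{wolbers2022}
Wolbers, M., A. Noci, P. Delmar, C. Gower-Page, S. Yiu, and J. W. Bartlett (2022). Standard and
reference-based conditional mean imputation. \emph{Pharm. Statist.} 21, 1246--1257.
\end{thebibliography}

\newpage
\begin{center}\Large\textbf{Supplementary material}\end{center}
\setcounter{section}{0}\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}

Section~\ref{sec:S1} treats the distribution of the imputed outcome. Section~\ref{sec:S2} proves the
asymptotic results for the proposed estimator. Section~\ref{sec:S3} constructs the least favorable
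distributions and proves the optimality results.

\section{The distribution of the imputed outcome}\label{sec:S1}

\subsection{Proof of Theorem~\ref{thm:mix}}

If a random $m$-vector has constant sum, permuting its coordinates uniformly at random gives an
exchangeable vector with the same sum. Hence a uniformly chosen coordinate has an $m$-completely
mixable distribution. For the same reason, the vector in the definition can be taken to be
exchangeable.

\emph{Necessity.} Put $Z_s=w_sR_se_s$. Condition on $X$, on $R_1,\dots,R_s$, and on the outcomes
observed before visit $s$. If $R_s=0$, then $Z_s=0$. If $R_s=1$, we have conditioned exactly on
$H_{s-1}$ and $R_s=1$, so $Z_s$ is symmetric. The conditioning variables determine
$Z_1,\dots,Z_{s-1}$. Thus $Z_s$ has a symmetric conditional distribution
$P_s(\cdot\mid z_1,\dots,z_{s-1})$ given these earlier increments.

Grow a random binary tree of depth $t$. At a node labeled $(z_1,\dots,z_{s-1})$, draw $z$ from
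$P_s(\cdot\mid z_1,\dots,z_{s-1})$, and label the two children $(z_1,\dots,z_{s-1},\pm z)$. Give each
leaf the value $z_1+\dots+z_t$. Every draw appears equally often with each sign, so the $2^t$ leaf
values add up to zero. Since each $P_s$ is symmetric, the label of a uniformly chosen leaf is
distributed as $(Z_1,\dots,Z_t)$. Hence $\sum_sZ_s$ is $2^t$-completely mixable with center zero. It is
integrable by assumption, and \eqref{eq:rep} gives the claim.

\emph{Sufficiency.} Let $(V_1,\dots,V_m)$ be exchangeable, with marginal $G$ and sum $m\mu$. For
$s=0,\dots,t$, let $Y_s$ be the average of the first $2^{t-s}$ coordinates. Then $Y_0=\mu$ and
$Y_t=V_1\sim G$. The increment $e_s=Y_s-Y_{s-1}$ is half the difference between the averages of the
first two blocks of length $2^{t-s}$. Exchanging these blocks preserves the joint distribution, fixes
$Y_1,\dots,Y_{s-1}$, and changes the sign of $e_s$. Assumption~\ref{as:sym} therefore holds with all
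$R_s=1$. \qed

\subsection{Trimmed mean inequalities}

The next lemma is Corollary 3.4 of \citet{puccetti2019}. We include a short proof.

\begin{lemma}\label{lem:trim}
If $G$ is $m$-completely mixable with finite mean $\mu$, then $L(v;G)\le\mu\le U(v;G)$ for
$0\le v<1/m$.
\end{lemma}

\begin{proof}
Write the variables in the definition as $V_i=G^{-1}(\xi_i)$, with each $\xi_i$ uniform on $(0,1)$. The
event $E=\{\max_i\xi_i\le1-v\}$ has probability at least $1-mv$. Given $E$, each $\xi_i$ has a density on
$[0,1-v]$ that is bounded by $1/(1-mv)$. Since $G^{-1}$ is nondecreasing, $\E(V_i\mid E)\le U(v;G)$. The
average of these conditional means is $\mu$. The other inequality follows by reflection.
\end{proof}

\section{Asymptotic results for the proposed estimator}\label{sec:S2}

Let $G_n$ be the empirical distribution of the data, so that $U_j=U(j/n;G_n)$ and $L_j=L(j/n;G_n)$. If
$G$ has support $\R$, then $G^{-1}$ is continuous on $(0,1)$. Weak convergence of $G_n$ to $G$ then implies
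that $G_n^{-1}\to G^{-1}$ uniformly on compact subsets of $(0,1)$. Consequently, for each $0<u<1/m$,
\begin{equation}\label{eq:unif}
\max_{nu\le j\le J}\big\{|U_j-U(j/n;G)|+|L_j-L(j/n;G)|\big\}\to0 .
\end{equation}
The functions $U(\cdot;G)$ and $L(\cdot;G)$ are uniformly continuous on $[u,1/m]$.

We use two consequences of the definition of the estimator. First, $L_j\le\hat\theta^*\le U_j$ whenever
$\hat\jmath\le j\le J$. Second, if $\hat\jmath\ge1$, then $I_{\hat\jmath-1}$ is empty, so there are
$i,i'\ge\hat\jmath-1$ with
\begin{equation}\label{eq:cross}
U_i<L_{i'},\qquad L_{\max(i',\hat\jmath)}\le\hat\theta^*\le U_{\max(i,\hat\jmath)} .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:valid}(a)}

Let $\mu$ be the mean of $G$, and fix $0<u<1/m$. Along the $n$ for which $\hat\jmath\le\lceil nu\rceil$,
\eqref{eq:unif} gives
\[
L(u;G)-o(1)\le\hat\theta^*\le U(u;G)+o(1).
\]
Along the remaining $n$, the indices in \eqref{eq:cross} are at least $nu$. Theorem~\ref{thm:mix},
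Lemma~\ref{lem:trim} and \eqref{eq:unif} give $\mu-o(1)\le U_i<L_{i'}\le\mu+o(1)$. Increasing an index by at
most one changes these values by $o(1)$, so \eqref{eq:cross} gives $\hat\theta^*\to\mu$ along those $n$.

All limit points of $\hat\theta^*$ thus lie in $[L(u;G),U(u;G)]$. Since $G$ has a finite mean, this interval
shrinks to $\mu$ as $u\downarrow0$. \qed

\subsection{Proof of Theorem~\ref{thm:valid}(b)}

Take $\mu=0$. Let $G_n$ and $\bar W$ be the empirical distribution and the mean of the $\hat W_i$. The moment
conditions give
\[
\bar W=O_\pr(n^{-1/2}),\qquad\max_i|\hat W_i-W_i|=o_\pr(1),\qquad\max_i|\hat W_i|=o_\pr(n^{1/2}).
\]
In particular, \eqref{eq:unif} holds in probability. We first prove that
\begin{equation}\label{eq:oneside}
\min_jU_j\ge\bar W-o_\pr(n^{-1/2}),\qquad\max_jL_j\le\bar W+o_\pr(n^{-1/2}).
\end{equation}

Fix $x_0>1$. Choose $0<v_0<1/(2m)$ so small that $G^{-1}(kv_0)<-x_0$ and $G^{-1}(1-kv_0)>x_0$. By
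\eqref{eq:strict} and \eqref{eq:unif}, there is $\gamma>0$ such that, with probability tending to one,
$L_j<-\gamma$ and $U_j>\gamma$ for all $j\ge nv_0$. These indices therefore satisfy the bounds in
\eqref{eq:oneside}. It also follows that $\pr(\hat\jmath\le\lceil nv_0\rceil)\to1$.

For the smaller indices, put
\[
S_n=\sum_{\pm}\ \sup_{x\ge x_0}\Big|\int(\pm y-x)_+\,d(G_n-G)(y)\Big| .
\]
We use the standard identity
\[
\int_{1-v}^1G^{-1}(p)\,dp=\min_x\Big\{vx+\int(y-x)_+\,dG(y)\Big\},
\]
where the minimum is attained at $G^{-1}(1-v)$. With probability tending to one, this minimizer exceeds $x_0$
for all $0<v\le v_0$, both for $G$ and for $G_n$. The lower tail, of mass $kv$, is handled by reflection.
Subtracting the two tail integrals from the mean gives, for $v\le v_0$,
\[
(1-mv)U(v;G_n)\ge\bar W+(1-mv)U(v;G)-S_n\ge\bar W-S_n .
\]
Hence $U(v;G_n)\ge\bar W-2S_n-2mv_0|\bar W|$.

On the event $\max_i|\hat W_i-W_i|\le1$, we have
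\[
S_n\le S_n^0+\frac{\delta_n}n\sum_{i=1}^nD_i\I(|W_i|>x_0-1),
\]
where $S_n^0$ is $S_n$ computed from the $W_i$. For each sign, the functions $(\pm y-x)_+$ with $x\ge x_0$ are
ordered pointwise. They therefore form a VC subgraph class, with envelope $|y|\I(|y|>x_0)$. The maximal
inequality of \citet[Theorem 2.14.1]{vdv1996} gives
\[
n^{1/2}\E S_n^0\le C\big[\E\{W^2\I(|W|>x_0)\}\big]^{1/2}
\]
for an absolute constant $C$. Letting $n\to\infty$, then $v_0\downarrow0$, and then $x_0\to\infty$ proves the
first part of \eqref{eq:oneside}. The second follows by reflection.

If $\hat\jmath=0$, then $\hat\theta^*=\bar W$. Otherwise \eqref{eq:cross} and \eqref{eq:oneside} show that $U_i$
and $L_{i'}$ both equal $\bar W+o_\pr(n^{-1/2})$. Passing from index $\hat\jmath-1$ to $\hat\jmath$ deletes $m$
values, and with probability tending to one it deletes them from a set of at least $n/2$. This changes the
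average by at most $4m\max_i|\hat W_i|/n=o_\pr(n^{-1/2})$. The result now follows from \eqref{eq:cross}. \qed

\section{Least favorable distributions and optimality}\label{sec:S3}

\subsection{Construction of the least favorable distribution}

Let $t\ge2$, so that $k\ge3$, and let Assumption~\ref{as:F} hold. Fix $c>0$ and put
\[
g(y)=f(c+y),\qquad q(l)=k^2g(kl)-g(-l).
\]
The density $g$ is continuous and positive. It is strictly decreasing on $[0,\infty)$, and $g(-y)>g(y)$ for
$y>0$.

\begin{lemma}\label{lem:K}
There is $l_1>0$ such that $q$ is positive and strictly decreasing on $[0,l_1)$ and negative on
$(l_1,\infty)$. The function $l\mapsto\int_{-l}^{kl}yg(y)\,dy$ has a unique positive zero $K$. It is positive
on $(0,K)$ and negative on $(K,\infty)$, and $K>l_1$.
\end{lemma}

\begin{proof}
Write $q(l)=g(kl)\{k^2-\Lambda(l)\}$, where $\Lambda(l)=f(c-l)/f(c+kl)$. We have $\Lambda(0)=1$ and
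$\Lambda(l)>1$ for $l>0$. For the first claim it suffices to show that $\Lambda$ increases until it reaches
$k^2$, and exceeds $k^2$ afterwards.

Suppose that $f=e^{-V}$ with $V$ even and convex. Since $|c-l|<c+kl$, for almost every $l>0$,
\[
(\log\Lambda)'(l)=kV'(c+kl)+V'(c-l)\ge(k-1)V'(c+kl)\ge(k-1)\frac{V(c)-V(0)}c>0 .
\]
So $\Lambda$ increases strictly to infinity.

For the Student density, $\Lambda=\rho^{(\nu+1)/2}$ with $\rho(l)=\{\nu+(c+kl)^2\}/\{\nu+(c-l)^2\}$. For
$1<z<k^2$, the sign of $\rho(l)-z$ is that of a quadratic in $l$ with positive leading coefficient and negative
constant term. Hence, on $(0,\infty)$, $\rho$ crosses each level in $(1,k^2)$ exactly once, from below. The level
at which $\Lambda=k^2$ is $k^{4/(\nu+1)}$, and it lies in $(1,k^2)$ because $\nu>1$. This proves the first claim.

Finally, $\int_{-l}^{kl}yg(y)\,dy$ vanishes at $l=0$, has derivative $lq(l)$, and tends to $-c<0$ as
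$l\to\infty$. The other claims follow.
\end{proof}

Call a finite measure \emph{balanced} if it is a nonnegative multiple of an $m$-completely mixable distribution
with center zero. For $l>0$, the measure $k\delta_{-l}+\delta_{kl}$ is balanced, where $\delta_x$ denotes unit
mass at $x$. We need two further facts, Lemmas 4.3 and 4.4 of \citet{puccetti2019}. The second rests on the
theorem of \citet{wang2011} for monotone densities.
\begin{enumerate}
\item[(F1)] A measurable mixture of balanced measures that has finite total mass is balanced.
\item[(F2)] Suppose that a measure with mean zero consists of an atom at $-l$ and a uniform part on $[-l,r]$.
If $r\le kl$, it is balanced.
\end{enumerate}

The slices in the next proof are those used by \citet[proof of Theorem 4.2]{puccetti2019}. For the Cauchy
distribution they exhaust the density. Here they stop at the finite value $K$, and the rest of the distribution
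is balanced by adding mass.

\begin{lemma}\label{lem:lf}
We have $0<\kappa(c)<1/k$. The function \eqref{eq:lf} is the density of a distribution $G_c\in\mathcal M_t$ with
mean $c$, and $G_c\in\mathcal N_\epsilon(F)$ whenever $\epsilon/(1-\epsilon)\ge\kappa(c)$.
\end{lemma}

\begin{proof}
\emph{Choice of a height.} Define
\[
M(l,h)=\int_{-l}^{kl}y\{g(y)-h\}_+\,dy .
\]
Consider the open region where $l>0$ and $0<h<g(l)$. There $g>h$ on $[-l,l]$. Let $r=r(l,h)$ be the smaller of
$kl$ and the positive solution of $g(y)=h$, so that $l<r\le kl$. In this region $M$ is continuously
differentiable, with
\begin{align}
\partial_hM&=-\int_{-l}^ry\,dy<0,\nonumber\\
\partial_lM&=l\big[k^2\{g(kl)-h\}_+-\{g(-l)-h\}\big]
=l\max\{q(l)-(k^2-1)h,\ h-g(-l)\}.\label{eq:dl}
\end{align}
Since $h<g(-l)$, the sign of $\partial_lM$ is that of $q(l)-(k^2-1)h$.

Let $0<l<K$. Lemma~\ref{lem:K} gives $M(l,0)>0$, whereas $M\{l,g(l)\}=\int_{-l}^lyg(y)\,dy<0$. So there is a
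unique $h(l)\in(0,g(l))$ with $M\{l,h(l)\}=0$. By the implicit function theorem, it is continuously
differentiable in $l$.

We claim that $\partial_lM<0$ at $(l,h(l))$. Otherwise $q(l)\ge(k^2-1)h(l)>0$. Lemma~\ref{lem:K} then gives
$q(l')>(k^2-1)h(l)$ for all $0<l'<l$. The points $(l',h(l))$ lie in the region above, so $M\{\cdot,h(l)\}$ is
strictly increasing on $[0,l]$. This is impossible, because it vanishes at both endpoints.

It follows that $h'(l)<0$. As $l\uparrow K$, $h(l)$ decreases to a zero of $M(K,\cdot)$ in $[0,g(K)]$. That
function is strictly decreasing there and vanishes at zero, so $h(l)\to0$.

\emph{The central part is balanced.} Let $\sigma_l$ be the measure with density $\{g(y)-h(l)\}_+$ on
$[-l,kl]$. As $l$ runs from $0$ to $K$, it increases from zero to the measure with density $g$ on $[-K,kK]$.
For any continuous function $\varphi$, differentiation as above gives
$\frac{d}{dl}\int\varphi\,d\sigma_l=\int\varphi\,d\lambda_l$, where
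\[
\lambda_l=p_-\delta_{-l}+p_+\delta_{kl}+|h'(l)|\,\mathrm{Leb}_{[-l,r]},\qquad
p_-=g(-l)-h(l),\quad p_+=k\{g(kl)-h(l)\}_+ .
\]
Here $r=r\{l,h(l)\}$, and $\mathrm{Leb}$ is Lebesgue measure. Taking $\varphi(y)=y$ shows that $\lambda_l$ has
mean zero. By \eqref{eq:dl}, the inequality $\partial_lM<0$ says that $p_->kp_+$. Therefore
\[
\lambda_l=p_+(k\delta_{-l}+\delta_{kl})
+\big\{(p_--kp_+)\delta_{-l}+|h'(l)|\,\mathrm{Leb}_{[-l,r]}\big\}
\]
is a sum of two nonnegative measures. The first is balanced. The second then has mean zero, and is balanced by
(F2). By (F1), the measure $\int_0^K\lambda_l\,dl$ is balanced, and it has density $g$ on $[-K,kK]$.

\emph{The tails.} By (F1), the measure
\[
\int_K^\infty\frac{g(-l)}k\,(k\delta_{-l}+\delta_{kl})\,dl
\]
is balanced. It has density $g(y)$ for $y<-K$, and density $k^{-2}g(-y/k)$ for $y>kK$. The latter exceeds
$g(y)$, because $q<0$ on $(K,\infty)$. The total excess is $F(c-K)/k-F(-c-kK)=\kappa(c)$, which thus lies in
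$(0,1/k)$.

Adding the central part gives a balanced measure with mass $1+\kappa(c)$, a finite first moment, and density at
least $g$. After translation by $c$ and normalization, its density is \eqref{eq:lf}. So $G_c$ has mean $c$, and it
belongs to $\mathcal M_t$ by Theorem~\ref{thm:mix}. Its density is at least $f/\{1+\kappa(c)\}$, which proves the
last claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Bounds on the trimmed means.} Fix $c>0$, and define $\epsilon$ by $\epsilon/(1-\epsilon)=\kappa(c)$. Put
$a=c-K$, $b=c+kK$ and $u=(1-\epsilon)F(a)/k$. By \eqref{eq:kappa}, $u=\epsilon+(1-\epsilon)F(-b)$. Hence
\[
ku=(1-\epsilon)F(a),\qquad1-u=(1-\epsilon)F(b),\qquad\epsilon<u<1/m .
\]
Every $G\in\mathcal N_\epsilon(F)$ has support $\R$ and satisfies
$(1-\epsilon)F\le G\le(1-\epsilon)F+\epsilon$ pointwise. The first inequality gives
$G^{-1}(p)\le F^{-1}\{p/(1-\epsilon)\}$ for $p<1-\epsilon$. By \eqref{eq:K} and reflection,
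\begin{equation}\label{eq:upper}
U(u;G)\le\frac{\int_a^bxf(x)\,dx}{F(b)-F(a)}=c,\qquad L(u;G)\ge-c .
\end{equation}
The second inequality gives $G^{-1}(p)\ge F^{-1}\{(p-\epsilon)/(1-\epsilon)\}$ for $p>\epsilon$. For
$u\le v\le1/m$, it follows that $U(v;G)$ is at least the average of $F^{-1}$ over
\[
\Big[\frac{kv-\epsilon}{1-\epsilon},\ \frac{1-v-\epsilon}{1-\epsilon}\Big],
\]
an interval that reduces to a point when $v=1/m$. Its midpoint exceeds $1/2$, since $(k-1)v>\epsilon$. By the
symmetry of $F$ the average is positive. Together with reflection, this gives
\begin{equation}\label{eq:sign}
L(v;G)<0<U(v;G)\qquad(u\le v\le1/m).
\end{equation}

\emph{The function $\kappa$.} If $\kappa(c')\le\kappa(c)$, then $G_{c'}\in\mathcal N_\epsilon(F)$ by
Lemma~\ref{lem:lf}. Lemma~\ref{lem:trim} and \eqref{eq:upper} give $c'\le U(u;G_{c'})\le c$. So $\kappa$ is
strictly increasing.

The integral in Lemma~\ref{lem:K} is continuous in $(c,l)$ and changes sign at $K(c)$. Hence $K$ and $\kappa$ are
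continuous. As $c\downarrow0$ with $l$ fixed, that integral tends to $\int_l^{kl}xf(x)\,dx>0$. Thus
$K(c)\to\infty$ and $\kappa(c)\to0$. As $c\to\infty$, the inequality $c\le\E(Z\mid Z>a)$ for $Z\sim F$, which
follows from \eqref{eq:K}, forces $a\to\infty$. Thus $\kappa(c)\to1/k$. This proves that $\kappa$ is a bijection.
As $c$ ranges over $(0,\infty)$, $\epsilon$ ranges over $(0,2^{-t})$, and $c=B_t(\epsilon)$.

\emph{Lower bound.} By Lemma~\ref{lem:lf}, a valid analysis converges to $c$ under
$G_c\in\mathcal N_\epsilon(F)$. Its maximum bias is therefore at least $c$. If the contamination level is
$2^{-t}$ or more, the neighborhood contains $G_c$ for every $c>0$, and the maximum bias is infinite.

\emph{Upper bound.} Sample from any $G\in\mathcal N_\epsilon(F)$, and put $j_n=\lceil nu\rceil$. By
\eqref{eq:unif} and \eqref{eq:sign}, almost surely $0\in I_{j_n}$ for all large $n$. Then $\hat\jmath\le j_n$, so
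$L_{j_n}\le\hat\theta^*\le U_{j_n}$. By \eqref{eq:unif} and \eqref{eq:upper},
$\limsup_n|\hat\theta^*|\le c$ almost surely. Since $\hat\theta^*$ is valid by Theorem~\ref{thm:valid}(a), its
maximum bias equals $c$. \qed

\subsection{Proof of Corollary~\ref{cor:test}}

For (a), put $c=\tau/2$ and let $Z\sim G_c$. Since $c\le B_t(\epsilon)$, we have $G_c\in\mathcal N_\epsilon(F)$. By
the symmetry of $F$, the distribution of $\tau-Z$ lies in $\mathcal N_\epsilon\{F(\cdot-\tau)\}$. Both $Z$ and
$\tau-Z$ are $2^t$-completely mixable with mean $c$. By Theorem~\ref{thm:mix}, they arise in two groups that satisfy
Assumption~\ref{as:sym} with the same coefficients.

For (b), the upper bound just proved, applied to each group, gives
$\liminf\hat\tau^*\ge\tau-2B_t(\epsilon)>\eta$ almost surely. At a null pair with support $\R$,
Theorem~\ref{thm:valid}(a) gives $\hat\tau^*\to0$ almost surely. \qed

\subsection{Proof of Theorem~\ref{thm:indep}}

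The construction is the gambler's doubling strategy with added noise. Let $\xi_1,\dots,\xi_t$ be fair random signs
and $Z_1,\dots,Z_t$ standard normal variables, all independent. With $\omega_1=1$ and $\omega_s=\omega>0$ for
$s\ge2$, put
\[
e_s=2^{s-1}c\,\xi_s+\omega_sZ_s,\qquad Y_s=c+e_1+\dots+e_s .
\]
A participant leaves after the first visit $s$ at which $\xi_s=-1$. Then $e_s$ is independent of $(H_{s-1},R_s)$, so
Assumption~\ref{as:sym} holds and $\E Y_t^*=c$. By Bayes' rule, for $s<t$,
\[
\pr(R_{s+1}=0\mid R_s=1,Y_1,\dots,Y_t)=\pr(\xi_s=-1\mid e_s)=\frac1{1+\exp(2^sc\,e_s/\omega_s^2)} .
\]
Since $e_s$ is linear in $H_s$, dropout is at random with logistic hazards.

In this model, mean imputation carries the last observed value forward. With probability $2^{-s}$ the first negative
sign occurs at visit $s$, and then
\[
Y_t^*=c+(2^{s-1}-1)c-2^{s-1}c+\sum_{j=1}^s\omega_jZ_j=\sum_{j=1}^s\omega_jZ_j .
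\]
A centered normal density with variance $v\ge1$ is at least $v^{-1/2}\phi$. The density of $Y_t^*$ is therefore at least
$(1-2^{-t})(1+t\omega^2)^{-1/2}\phi$, which exceeds $(1-\epsilon)\phi$ when $\omega$ is small.

Since $c$ is arbitrary, an analysis that is consistent in all these trials has infinite maximum bias at $\Phi$ for every
$\epsilon>2^{-t}$. By Theorem~\ref{thm:main}, or by \eqref{eq:huber} when $t=1$, the estimator $\hat\theta^*$ attains the
breakdown point $2^{-t}$. \qed

\end{document}
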